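# Finite-Sample Accuracy and Regret of Online Posterior Sampling with a Diffusion Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Kveton et al. proposed LaplaceDPS, an approximate posterior sampler for diffusion priors. They proved that its samples converge to the true parameter in linear models, and left the regret of the resulting bandit algorithm, DiffTS, open. We replace their limit theorem with a finite-sample description of the law of the sample, uniform in the number of diffusion stages $T$. The law is nearly Gaussian, but its covariance can be half of the posterior covariance. For constant-rate schedules, it approaches the posterior in total variation if and only if the smallest eigenvalue of the information matrix grows faster than $T$. One extra Gaussian draw removes this condition. We also prove convergence rates for adaptive data and generalized linear models. Finally, we bound the $n$-round Bayes regret of the unmodified DiffTS with a nonlinear diffusion model by $O(\min\{T,\log n\}^{d/4}\sqrt n\log n)$ in dimension $d$. Even for an exact diffusion model, the exponent $d/4$ of $\log n$ is tight up to an additive constant, and an exponential dependence on $d$ is unavoidable.

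## 1 Introduction

In a *contextual bandit*, an agent repeatedly chooses among actions whose mean rewards depend on an unknown parameter $\theta_*$. *Thompson sampling (TS)* [2, 3, 20] acts greedily with respect to a posterior sample of $\theta_*$. The spread of this sample is its only source of exploration. A sampler that concentrates at the right point can therefore still be a poor basis for TS.

Kveton et al. [17] represent the prior by a diffusion model. Their sampler, LaplaceDPS, multiplies each reverse transition by the likelihood. Its formulas are derived from an approximation whose error is not bounded. Its guarantee [17, Theorem 3] is asymptotic consistency, proved for a fixed diffusion model and a linear model with non-adaptive features. This gives no rate, no comparison with the posterior, and no regret bound. Regret analysis with a nonlinear diffusion model is posed as an open problem in [17] and again by Aouali [5].

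This paper has three contributions. First, we determine the law of LaplaceDPS in linear models up to an explicit error, and bound its distance to the true posterior from both sides (Theorem 1). The bounds reveal a variance deficit that grows with the depth of the model. We correct it without extra network evaluations (Theorem 2).

Second, we extend consistency to *generalized linear models (GLMs)* and to adaptively chosen features, with a rate that does not depend on $T$ (Theorem 3 and Corollary 4).

Third, we prove a regret bound for DiffTS in linear bandits (Theorem 6) and a nearly matching lower bound (Theorem 7). The upper bound needs no variance inflation, forced exploration, or eigenvalue condition. Its main ingredient is a pointwise lower bound on the density of LaplaceDPS that holds for every history (Lemma 5).

## 2 Setting

We write $\|x\|$ for the Euclidean norm, $\|x\|_V^2=x^\top Vx$, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{TV}$ for total variation distance. A scalar function is applied to a symmetric matrix through its eigenvalues.

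The history is $h=\{(\phi_j,y_j)\}_{j\le N}$, where $\phi_j\in\mathbb R^d$ and $y_j=g(\phi_j^\top\theta_*)+\varepsilon_j$. The true prior has density $p$, and the true posterior is $p(\cdot\mid h)$. We define
$$\Lambda=\sum_{j}\phi_j\phi_j^\top,\qquad z=\sum_j\phi_jy_j,\qquad \lambda=\lambda_{\min}(\Lambda).$$

### 2.1 Linear Model

Here $g$ is the identity and the likelihood is Gaussian. We scale the data so that the noise variance is $1$. When $\lambda>0$, the least-squares estimate is $\bar\theta=\Lambda^{-1}z$.

### 2.2 Generalized Linear Model

Here $g$ has a continuous positive derivative. The negative log-likelihood is the convex function
$$\ell(\theta)=\sum_j\Big(\int_0^{\phi_j^\top\theta}g(u)\,du-y_j\phi_j^\top\theta\Big),$$
and $\bar\theta$ denotes its minimizer.

## 3 Diffusion Models

**Reverse process.** Fix $\alpha_t=1-\beta_t\in(0,1)$ and let $\bar\alpha_t=\prod_{s\le t}\alpha_s$. A diffusion model [13] draws $S_T\sim\mathcal N(0,I)$ and then $S_{t-1}\sim\mathcal N(\mu_t(S_t),\Sigma_t)$. Each $\Sigma_t$ is a positive multiple of $I$. The default $\Sigma_1$ in [17] is zero, but LaplaceDPS inverts $\Sigma_1$, so a positive value must be used.

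We work with $X_t=S_t/\sqrt{\bar\alpha_t}$. Define $m_t$ and $\eta_t$ for $t\le T$ by
$$m_t(x)=\mu_t(\sqrt{\bar\alpha_t}\,x)/\sqrt{\bar\alpha_{t-1}},\qquad \eta_tI=\Sigma_t/\bar\alpha_{t-1},$$
and set $m_{T+1}\equiv0$ and $\eta_{T+1}=1/\bar\alpha_T$. Then $X_{t-1}\sim\mathcal N(m_t(X_t),\eta_tI)$ for $t=T+1,\dots,1$, where $X_{T+1}$ is arbitrary. Sums over $t$ run from $1$ to $T+1$ unless stated otherwise.

**Regularity.** We use two conditions, with constants $G\ge0$ and $M\ge1$. The second implies the first.

**Assumption 1.** For all $t$ and $x$, $\|m_t(x)-x\|\le\eta_t(G+M\|x\|)$.

**Assumption 2.** For all $t$, $m_t(x)=(1-\kappa_t\eta_t)x+\eta_tb_t(x)$, where $b_t$ is measurable, $\|b_t(x)\|\le G$, and $1/M\le\kappa_t\le\min\{M,1/\eta_t\}$. Moreover, $\sum_t\eta_t\le M$. At the top stage, $\kappa_{T+1}=1/\eta_{T+1}$ and $b_{T+1}=0$.

Any model with Lipschitz $\mu_t$, such as the ReLU networks in [17], satisfies Assumption 1 for some $G$ and $M$. In the usual parameterization, $m_t(x)=(1-w_t)x+w_t\hat s_t(x)$, where $\hat s_t$ is the denoiser and $w_t=\beta_t/(1-\bar\alpha_t)\in(0,1]$. Hence any model with a clipped denoiser satisfies Assumption 2.

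The constants need not grow with $T$. Take $\Sigma_t=\beta_tI$ and the exact denoiser of the mixture $U+\mathcal N(0,s^2I)$, where $U$ is any bounded random vector. Then
$$\kappa_t=\frac1{\alpha_t(s^2+1/\bar\alpha_t-1)},\qquad b_t(x)=\kappa_t\,\mathbb E[U\mid X_t=x]$$
for $t\le T$, with the expectation under the forward process. So $G$ and $M$ depend only on $s$, $\bar\alpha_T$, and the bound on $U$.

**Standard schedule.** We call a schedule *standard* if $\beta_t=\beta$, $\Sigma_t=\beta I$, and $1/25\le\bar\alpha_T\le1/2$. The diffusion rate in the experiments of [17] lies in this range.

## 4 Posterior Sampling

Section 4.1 restates the sampler. Sections 4.2 and 4.3 treat linear models, and Section 4.4 treats GLMs.

### 4.1 Sampling Chain

In our coordinates, LaplaceDPS for linear models [17, Theorem 2] is
$$X_{t-1}=A_t\big(m_t(X_t)+\eta_tz\big)+(\eta_tA_t)^{1/2}Z_t,\qquad A_t=(I+\eta_t\Lambda)^{-1},\tag{1}$$
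with independent $Z_t\sim\mathcal N(0,I)$. For GLMs [17, Theorem 4], it is
$$X_{t-1}\sim\mathcal N\big(\dot\theta_t,(I/\eta_t+\nabla^2\ell(\dot\theta_t))^{-1}\big),\qquad \dot\theta_t=\arg\min_\theta\Big\{\ell(\theta)+\frac{\|\theta-m_t(X_t)\|^2}{2\eta_t}\Big\}.\tag{2}$$
The output is $\tilde\theta=X_0$, and we denote its density by $q(\cdot\mid h)$.

### 4.2 Linear Model Posterior

For $L\ge0$, let $P_0=1$ and
$$P_t(L)=\prod_{s\le t}\frac1{1+\eta_sL},\qquad W_t=P_{t-1}-P_t,\qquad c(L)=\frac12\Big(1-P_{T+1}^2+\sum_tW_t^2\Big).$$
The weight $W_t$ is the share of the evidence that enters at stage $t$. The function $c$ depends only on the schedule, and $1/2\le c(L)\le1$ for $L\ge1$ (Lemma 8).

**Theorem 1.** *Let Assumption 1 hold and fix any history with $\lambda\ge2M$. Define*
$$D=G+M\|\bar\theta\|,\qquad \Delta=\frac D{\sqrt\lambda}+\frac{M\sqrt d}\lambda .$$
*The following hold for every $T$ and every schedule.*

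*(a) With probability at least $1-\delta$,*
$$\|\tilde\theta-\bar\theta\|^2\le\frac{4d+8\log(1/\delta)}\lambda+\frac{8D^2}{\lambda^2}.$$

*(b) $\mathrm{TV}\big(q(\cdot\mid h),\,\mathcal N(\bar\theta,c(\Lambda)\Lambda^{-1})\big)\le5\Delta$.*

*(c) If the true prior is positive and $C^1$, with $\|\nabla\log p(\theta)\|\le G+M\|\theta\|$, then*
$$\tfrac1{100}\min\{1,\|I-c(\Lambda)\|_F\}-7\Delta\;\le\;\mathrm{TV}\big(q(\cdot\mid h),p(\cdot\mid h)\big)\;\le\;\tfrac32\|I-c(\Lambda)\|_F+7\Delta .$$

*Proof.* See Appendix A.1. The main step is (b). Removing the network's drift at the stage where it occurs would not give a small divergence. We instead let the likelihood contract the drift, and cancel what remains using the noise of later stages. ∎

For a standard schedule, $1-c(L)$ is within universal factors of $T/(T+L)$ (Lemma 8). Suppose that $d$, $G$, $M$, and $\|\bar\theta\|$ stay bounded while $\lambda\to\infty$. Then (c) gives
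$$\mathrm{TV}\big(q(\cdot\mid h),p(\cdot\mid h)\big)=\Theta\Big(\frac T{T+\lambda}\Big)\pm O(\lambda^{-1/2}).$$
Thus LaplaceDPS approaches the posterior if and only if $\lambda/T\to\infty$. In directions with $1\ll L\ll T$, its variance is half of the correct one. Intuitively, a stage of (1) with small $\eta_t$ is a Langevin step for the *squared* likelihood.

### 4.3 Calibration

The missing variance is explicit, so it can be added back. *Calibrated LaplaceDPS* runs (1) and returns $X_0+\Gamma(\Lambda)^{1/2}Z_0$, where $Z_0\sim\mathcal N(0,I)$ is independent and
$$\Gamma(L)=L\sum_{s<t}\eta_s\eta_tP_s(L)P_t(L).$$
This takes one eigendecomposition and $O(dT)$ further scalar operations to evaluate $\Gamma$. Since $\Gamma(0)=0$, the sampler still returns the diffusion prior when there are no data.

**Theorem 2.** *Under the conditions of Theorem 1(c), the law of calibrated LaplaceDPS is within $9\Delta$ of $p(\cdot\mid h)$ in total variation, for every $T$ and every schedule.*

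*Proof.* See Appendix A.1. ∎

### 4.4 GLM Posterior

The logistic likelihood is strongly convex only locally. Local curvature is enough for concentration.

**Theorem 3.** *Let Assumption 2 hold. Fix a history such that $\nabla^2\ell\succeq\lambda'I$ on the unit ball around $\bar\theta$, and let $D=G+M\|\bar\theta\|$. If $\max\{\sqrt{8d/\lambda'},\,2D/\lambda'\}\le r\le1$, then the output of (2) satisfies*
$$\mathbb P(\|\tilde\theta-\bar\theta\|\ge3r)\le6\exp(-\lambda'r^2/8).$$

*Proof.* See Appendix A.2. We use an exponential Lyapunov function that contracts at every step size. ∎

Theorems 1 and 3 hold history by history, so they apply to adaptively collected data.

**Corollary 4.** *Let the features be predictable with $\|\phi_j\|\le1$, and let the noise be conditionally sub-Gaussian with a fixed constant. Let $\tilde\theta_N$ be the output of LaplaceDPS after $N$ observations, under Assumption 1 for linear models or Assumption 2 for GLMs. The diffusion model may change with $N$, provided that $G$ and $M$ do not. If $\lambda_N/\log N\to\infty$ almost surely, then almost surely*
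$$\|\tilde\theta_N-\theta_*\|=O\big(\sqrt{\log N/\lambda_N}\big).$$

*Proof.* See Appendix A.3. ∎

For a fixed design with $\lambda_N\to\infty$, as in [17], Theorem 1(a) gives the rate $\lambda_N^{-1/2}$ in probability. Almost sure convergence of independent draws needs more. For a fixed model, the last stage alone has variance $1/(\lambda_N+1/\eta_1)$ in some direction. By the second Borel–Cantelli lemma, convergence fails whenever $\lambda_N=O(\log N)$.

## 5 Application to Contextual Bandits

In round $k$, the agent sees a compact set $\mathcal A_k$ of feature vectors in the unit ball. The set may depend on past interactions and on independent randomness. DiffTS [17] draws $\tilde\theta_k$ by LaplaceDPS, takes $\phi_k\in\arg\max_{\phi\in\mathcal A_k}\phi^\top\tilde\theta_k$, and observes $\phi_k^\top\theta_*+\varepsilon_k$ with independent $\varepsilon_k\sim\mathcal N(0,1)$. Its Bayes regret is
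$$R(n)=\mathbb E\sum_{k=1}^n\Big(\max_{\phi\in\mathcal A_k}\phi^\top\theta_*-\phi_k^\top\theta_*\Big),\qquad\theta_*\sim p.$$

A bandit algorithm may leave some directions unexplored, so Theorem 1 does not suffice. The next lemma allows any $\Lambda\succeq0$.

**Lemma 5.** *Let Assumption 2 hold and fix any history. Set $\kappa=1/(4M)$, $V=\kappa I+\Lambda$, and $\hat\theta=V^{-1}z$. Let $\rho=1/(T+1)$ for LaplaceDPS and $\rho=1/(25M^2)$ for its calibrated version. Both samplers satisfy the following.*

*(a) For almost every $\theta$,*
$$q(\theta\mid h)\ge\frac{\sqrt{\det V}}{(2\pi)^{d/2}}\exp\Big(-\frac{\|\theta-\hat\theta\|_V^2}{1+\rho}-8M^3\|\theta\|^2-(10MG^2+3)d\Big).$$

*(b) $\|\tilde\theta-\hat\theta\|_V\le\sqrt2\|\xi\|+\sqrt M(M\|\hat\theta\|+G\sqrt d)$ for some $\xi\sim\mathcal N(0,I)$.*

*Proof.* See Appendix A.4. We compare the chain with its linear part and apply Jensen's inequality under a Gaussian bridge that ends at $\theta$. ∎

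On bounded sets, the density thus decays no faster than the square of a Gaussian posterior. This is just enough for exploration. Let $J=\max\{1,(\log n)/d\}$.

**Theorem 6.** *Let Assumption 2 hold. Let the true prior be supported on $\{\|\theta\|\le B\}$, with density at most $p_{\max}$. There is a constant $C$, depending only on $G$ and $M$, such that for all $n\ge2$, DiffTS has*
$$R(n)\le p_{\max}\,e^{C(d+B^2)}\min\{T,J\}^{d/4}\sqrt n\,\log n .$$
*With calibrated LaplaceDPS, the bound holds without the factor $\min\{T,J\}^{d/4}$.*

*Proof.* See Appendix A.5. ∎

The theorem assumes no relation between the diffusion model and the true prior. It therefore covers both errors identified in [17], from learning the model and from approximating the posterior.

It also has a pathwise consequence. Fix a model, take a uniform prior on a ball, and let $\mathrm{Reg}(n)$ be the sum inside $R(n)$. Then $\sum_j\mathrm{Reg}(2^j)/(2^{j/2}j^3)$ has a finite mean. Since $\mathrm{Reg}$ is nondecreasing and the ball is arbitrary, $\mathrm{Reg}(n)=O(\sqrt n\log^3n)$ almost surely for Lebesgue-almost every $\theta_*$. This holds in particular when $\theta_*$ is drawn from the diffusion prior itself.

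The dependence on $d$ in Theorem 6 is a property of the algorithm.

**Theorem 7.** *There are universal constants $c_0,C_0>0$ with the following property. Let $d\ge3$, $n\ge C_0d^3$, and $T\ge C_0(d+\log n)^3$. Let DiffTS use a standard schedule and $\mu_t(s)=\sqrt{\alpha_t}\,s$, the exact diffusion model of $\mathcal N(0,I)$. Then there are action sets for which*
$$R(n)\ge\frac{c_0}{(d+\log n)^3}\min\Big\{n,\;\Big(\frac{eJ}2\Big)^{d/4}\sqrt n\Big\}.$$
*This holds when the true prior is $\mathcal N(0,I)$, and also when it is $\mathcal N(0,I)$ conditioned on $\|\theta\|\le3\sqrt d$.*

*Proof.* See Appendix A.6. After a warm-up, the agent chooses between a safe action and a sphere of risky ones. Because of the halved variance, it never tries a risky action with constant probability. ∎

The model in Theorem 7 has $G=0$ and $M=50$, and the conditioned prior has $p_{\max}\le1$ and $B=3\sqrt d$. Over all problems and depths with these constants, the worst-case regret for $n\ge\max\{C_0d^3,(e/2)^{d/2}\}$ is therefore
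$$e^{\Theta(d)}J^{d/4}\sqrt n,$$
up to a fixed power of $d+\log n$. For shorter horizons $n\ge C_0d^3$, it is linear in $n$ up to a factor polynomial in $d$. Exact TS, in contrast, has Bayes regret $\tilde O(d\sqrt n)$ [20].

## 6 Related Work

We begin with bandits. Hsieh et al. [14] introduced diffusion priors for multi-armed bandits. Aouali [5] gave a contextual algorithm and bounded its Bayes regret when all reverse transitions are linear, in which case the prior is Gaussian and the algorithm is exact TS. LaplaceDPS and DiffTS are due to Kveton et al. [17]. To our knowledge, Theorem 6 is the first regret bound for DiffTS.

Phan et al. [18] showed that small inference errors can cause linear regret. Huang et al. [15] obtained guarantees in linear bandits by assuming that two $\alpha$-divergences to the posterior are bounded. We derive the needed density bound from the sampler. Hamidi and Bayati [12] showed that linear TS can fail for exponentially many rounds under a mismatched prior or noise. In Theorem 7 both are correct, and the sampler alone causes the failure. The frequentist bounds in [2, 3] inflate the posterior variance, which DiffTS does not do.

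The bias of score-based samplers such as DPS [9] is studied in [8, 19]. Bradley and Nakkiran [7] found a related doubling of the exponent in stochastic classifier-free guidance. Xu and Chi [22] and Jiao et al. [16] designed other samplers that converge to the posterior for fixed data, given exact scores and increasingly fine schedules. Our bounds concern a given finite chain with an inexact network, and they improve as the data grow.

Spreading a perturbation over later steps is the idea behind shifted composition [4]. Our proof of Theorem 1(b) uses a matrix-valued version of it. Estimating transition densities through a Gaussian bridge is classical [21], as is changing the prior in a Bayes regret bound [20]. The eigenvalue condition in Corollary 4 is that of Lai and Wei [6] for least squares.

## 7 Conclusions

LaplaceDPS concentrates at the parametric rate at any depth, but deep chains lose half of the posterior variance. DiffTS still has $\tilde O(\sqrt n)$ regret in fixed dimension, at the price of a factor $(\log n)^{d/4}$ that calibration removes.

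**Limitations.** The regret analysis covers linear bandits with Gaussian noise, and the bound in expectation needs a compactly supported prior with a bounded density. Because it holds for arbitrary networks satisfying Assumption 2, it does not quantify the benefit of an accurate prior. The lower bound uses an action set that depends on the warm-up data. We do not show that the factor $T^{d/4}$ is tight.

**Future work.** Our bound for the calibrated algorithm is still exponential in $d$. It is open whether an accurate model permits a polynomial bound, and whether Lemma 5 extends to GLMs.

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] M. Abeille and A. Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.

[3] S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.

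[4] J. Altschuler and S. Chewi. Shifted composition I and III. arXiv:2311.14520 and arXiv:2412.17997.

[5] I. Aouali. Diffusion models meet contextual bandits. NeurIPS, 2025. arXiv:2402.10028.

[6] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Annals of Statistics, 1982.

[7] A. Bradley and P. Nakkiran. Classifier-free guidance is a predictor-corrector. Preprint, 2024.

[8] B. Burns and S. Fridovich-Keil. When, why, and how do diffusion posterior samplers fail? A finite-sample lens. arXiv:2605.30330, 2026.

[9] H. Chung, J. Kim, M. McCann, M. Klasky, and J. C. Ye. Diffusion posterior sampling for general noisy inverse problems. ICLR, 2023.

[10] L. Devroye, A. Mehrabian, and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

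[11] L. Gross. Logarithmic Sobolev inequalities. American Journal of Mathematics, 1975.

[12] N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

[13] J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[14] Y.-G. Hsieh, S. Kasiviswanathan, B. Kveton, and P. Blöbaum. Thompson sampling with diffusion generative prior. ICML, 2023.

[15] Z. Huang, H. Lam, and H. Zhang. Bayesian bandit algorithms with approximate inference in stochastic linear bandits. arXiv:2406.14071.

[16] Y. Jiao, N. Li, C. Cai, Y. Chen, and G. Li. Provable diffusion-based posterior sampling for linear inverse problems via DDIM. arXiv:2607.19333, 2026.

[17] B. Kveton, B. Oreshkin, Y. Park, A. Deshmukh, and R. Song. Online posterior sampling with a diffusion prior. NeurIPS, 2024. arXiv:2410.03919.

[18] M. Phan, Y. Abbasi-Yadkori, and J. Domke. Thompson sampling with approximate inference. arXiv:1908.04970.

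[19] W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai, and M. Delgadino. Diffusion-based posterior sampling: A Feynman–Kac analysis of bias and stability. arXiv:2605.06538, 2026.

[20] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. Mathematics of Operations Research, 2014.

[21] Z. Qian and W. Zheng. A representation formula for transition probability densities of diffusions and applications. Stochastic Processes and their Applications, 2004.

[22] X. Xu and Y. Chi. Provably robust score-based diffusion posterior sampling for plug-and-play image reconstruction. arXiv:2403.17042.

## A Proofs and Supporting Lemmas

Lemma 8 and the published facts (F1)–(F3) are stated in Appendix A.7.

### A.1 Proofs of Theorems 1 and 2

Set $X_{T+1}=\bar\theta$, $Y_t=X_t-\bar\theta$, and $f_t=(m_t(X_t)-X_t)/\eta_t$. Then $\|f_t\|\le D+M\|Y_t\|$, and (1) becomes
$$Y_{t-1}=A_t(Y_t+\eta_tf_t)+(\eta_tA_t)^{1/2}Z_t,\qquad Y_{T+1}=0.\tag{3}$$

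**Part (a).** Fix $t$ and let $a=\eta_t\lambda/(2+2\eta_t\lambda)$. Since $\lambda\ge2M$, the conditional mean of $Y_{t-1}$ has norm at most $(1-a)\|Y_t\|+a\cdot2D/\lambda$. By convexity, its squared norm is at most $(1-a)\|Y_t\|^2+4aD^2/\lambda^2$. The conditional covariance is at most $(2a/\lambda)I$.

A Gaussian $Y$ with mean $\mu$ and covariance at most $\nu I$ satisfies, for $0\le2s\nu<1$,
$$\mathbb Ee^{s\|Y\|^2}\le(1-2s\nu)^{-d/2}\exp\frac{s\|\mu\|^2}{1-2s\nu}.$$
Take $s=\lambda/8$, so that $2s\nu=a/2$, and let $\gamma=(1-a)/(1-a/2)\in(0,1)$. Since $-\log(1-a/2)\le1-\gamma$,
$$\mathbb E[e^{s\|Y_{t-1}\|^2}\mid Y_t]\le\exp\big(\gamma s\|Y_t\|^2+(1-\gamma)(d/2+D^2/\lambda)\big).$$
Jensen's inequality for $u\mapsto u^\gamma$ and backward induction give
$$\log\mathbb Ee^{\lambda\|Y_t\|^2/8}\le d/2+D^2/\lambda\quad\text{for all }t.$$
Markov's inequality proves (a). Jensen's inequality also gives $\mathbb E\|Y_t\|^2\le4d/\lambda+8D^2/\lambda^2$, and hence
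$$\mathbb E\|f_t\|^2\le6D^2+8M^2d/\lambda.\tag{4}$$

**Part (b).** Write $P_t=P_t(\Lambda)$, and define
$$K_t=(\eta_tP_{t-1}P_t)^{1/2},\qquad F_t=\sum_{s\ge t}\eta_sP_sf_s,\qquad u_t=K_t^{-1}(P_{t-1}^2F_t-P_t^2F_{t+1}),$$
with $F_{T+2}=0$. The sum $\sum_tK_tu_t$ telescopes to $F_1$. Unrolling (3) gives
$$Y_0=F_1+\sum_tK_tZ_t=\sum_tK_t(Z_t+u_t).$$
Each $u_t$ is a function of $(Z_s)_{s>t}$, and $\sum_tK_t^2=c(\Lambda)\Lambda^{-1}$ by Lemma 8. The chain rule and data processing for the KL divergence yield
$$\mathrm{KL}\big(q(\cdot\mid h)\,\|\,\mathcal N(\bar\theta,c(\Lambda)\Lambda^{-1})\big)\le\tfrac12\,\mathbb E\sum_t\|u_t\|^2.\tag{5}$$

Fix an eigendirection of $\Lambda$ with eigenvalue $L$, so that all quantities are scalars. Let $E=\sum_t\eta_tP_tf_t^2$. We have
$$u_t=\frac{P_{t-1}^2-P_t^2}{K_t}F_t+\frac{\eta_tP_t^3f_t}{K_t}.$$
Here $P_{t-1}^2-P_t^2=L\eta_tP_t(P_{t-1}+P_t)\le2LK_t^2$. By the Cauchy–Schwarz inequality and Lemma 8, $F_t^2\le E/L$ and $\sum_tK_t^2\le1/L$. So the squares of the first terms sum to at most $4E$. The square of the second term is at most $\eta_tP_tf_t^2$. Therefore $\sum_tu_t^2\le9E$.

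Now sum over eigendirections and use $P_t(L)\le P_t(\lambda)$:
$$\mathbb E\sum_t\|u_t\|^2\le9\sum_t\eta_tP_t(\lambda)\,\mathbb E\|f_t\|^2\le\frac9\lambda\Big(6D^2+\frac{8M^2d}\lambda\Big)\le72\Delta^2,$$
by (4) and Lemma 8. Pinsker's inequality and (5) bound the total variation by $\sqrt{18}\,\Delta\le5\Delta$.

**Part (c).** The posterior is proportional to $p(\theta)\,\mathcal N(\theta;\bar\theta,\Lambda^{-1})$. It has Gaussian tails because $\lambda\ge2M$. Let $s^2$ be the posterior mean of $\|\theta-\bar\theta\|^2$. Integration by parts gives
$$\lambda s^2\le\mathbb E\|\theta-\bar\theta\|_\Lambda^2=d+\mathbb E[(\theta-\bar\theta)^\top\nabla\log p(\theta)]\le d+Ds+Ms^2.$$
Since $Ds\le\lambda s^2/4+D^2/\lambda$, we get $s^2\le4d/\lambda+4D^2/\lambda^2$. Thus $\mathbb E\|\nabla\log p\|^2\le4D^2+8M^2d/\lambda$. By (F2) and Pinsker's inequality,
$$\mathrm{TV}\big(p(\cdot\mid h),\mathcal N(\bar\theta,\Lambda^{-1})\big)\le2\Delta.\tag{6}$$
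Part (c) follows from (b), (6), (F1), and the triangle inequality.

**Theorem 2.** Adding independent noise cannot increase total variation. By (b) and Lemma 8, the calibrated law is within $5\Delta$ of $\mathcal N(\bar\theta,(I-P_{T+1})\Lambda^{-1})$. By (F1), this Gaussian is within $\frac32\sqrt d/\lambda\le2\Delta$ of $\mathcal N(\bar\theta,\Lambda^{-1})$. Now apply (6). ∎

### A.2 Proof of Theorem 3

Set $X_{T+1}=\bar\theta$. Fix a stage, and write $\eta=\eta_t$, $x=X_t-\bar\theta$, and $y=\dot\theta_t-\bar\theta$. Assumption 2 gives $\|m_t(X_t)-\bar\theta\|\le\|x\|+\eta D$. The optimality condition in (2) is $m_t(X_t)-\bar\theta=y+\eta\nabla\ell(\dot\theta_t)$. Integrating the Hessian along $y$ gives $y^\top\nabla\ell(\dot\theta_t)\ge\lambda'\|y\|\min\{\|y\|,1\}$. Hence
$$\|y\|+\eta\lambda'\min\{\|y\|,1\}\le\|x\|+\eta D.\tag{7}$$

Let $\gamma=\lambda'r/8$, $\psi(x)=\sqrt{r^2+\|x\|^2}$, and $\Phi=e^{\gamma\psi}$. The conditions on $r$ give $d/r\le\gamma$ and $D\le4\gamma$. Let $\Phi'=\mathbb E[\Phi(X_{t-1}-\bar\theta)\mid X_t]$, and let $\nu\le\eta$ be the largest eigenvalue of the covariance in (2). By Jensen's inequality, the conditional mean of $\psi(X_{t-1}-\bar\theta)$ is at most $\psi(y)+d\nu/(2r)$. Since $\psi$ is $1$-Lipschitz, (F2) gives
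$$\Phi'\le\exp(\gamma\psi(y)+\gamma^2\nu).$$
Put $a=e^{-\gamma^2\eta}$.

**Case $\|y\|\ge r$.** By (7), $\|x\|\ge\|y\|+4\gamma\eta$. The radial derivative of $\psi$ exceeds $1/2$ beyond radius $r$, so $\psi(y)\le\psi(x)-2\gamma\eta$. Thus $\Phi'\le a\Phi(x)$.

**Case $\|y\|<r$.** Now $\nu\le1/\lambda'$, so $\Phi'\le e^{(\sqrt2+1/8)\gamma r}\le e^{2\gamma r}$. By (7), $\psi(y)\le\psi(x)+4\gamma\eta$, so also $\Phi'\le a^{-5}\Phi(x)$. Therefore
$$\Phi'=a^6\Phi'+(1-a^6)\Phi'\le a\Phi(x)+6(1-a)e^{2\gamma r}.$$

The last bound holds in both cases. Backward induction from $\Phi(0)=e^{\gamma r}$ gives $\mathbb E\Phi(\tilde\theta-\bar\theta)\le6e^{2\gamma r}$. By Markov's inequality, $\mathbb P(\|\tilde\theta-\bar\theta\|\ge3r)\le6e^{-\gamma r}$. ∎

### A.3 Proof of Corollary 4

We have $\nabla\ell(\theta_*)=-\sum_j\phi_j\varepsilon_j$, and $\Lambda^{-1}\preceq2(I+\Lambda)^{-1}$ once $\lambda_N\ge1$. By (F3), almost surely $\|\nabla\ell(\theta_*)\|_{\Lambda^{-1}}\le H\sqrt{\log N}$ for a finite $H$ and all large $N$.

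Let $\gamma>0$ be the minimum of $g'$ on $[-\|\theta_*\|-2,\|\theta_*\|+2]$. For $\|u\|\le1$,
$$\ell(\theta_*+u)-\ell(\theta_*)\ge-H\sqrt{\log N}\,\|u\|_\Lambda+\tfrac\gamma2\|u\|_\Lambda^2 .$$
This is positive on the sphere $\|u\|=(3H/\gamma)\sqrt{\log N/\lambda_N}$, whose radius tends to zero. By convexity, $\bar\theta$ eventually exists and lies within that distance of $\theta_*$. In particular, $D$ stays bounded and we may take $\lambda'=\gamma\lambda_N$.

Apply Theorem 1(a) with $\delta=N^{-2}$, or Theorem 3 with $r=4\sqrt{\log N/\lambda'}$. Their hypotheses hold eventually. The event that the hypotheses hold at time $N$ and the stated deviation occurs has probability at most $6/N^2$. The Borel–Cantelli lemma completes the proof. ∎

### A.4 Proof of Lemma 5

We work in an eigenbasis of $\Lambda$. Scalar formulas refer to one coordinate, with eigenvalue $L\ge0$.

**Linear part.** Define $Q_0=1$ and
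$$Q_t=\prod_{s\le t}\frac{1-\kappa_s\eta_s}{1+\eta_sL},\qquad\omega_t=Q_{t-1}\eta_tA_t,\qquad\nu_t=Q_{t-1}\sqrt{\eta_tA_t}.$$
Let $\Omega=\sum_t\omega_t$ and $v=\sum_t\nu_t^2=\sum_tQ_{t-1}\omega_t$. Set $\nu_0=0$ for LaplaceDPS and $\nu_0=\sqrt{\Gamma(L)}$ for the calibrated version, and let $v^+=v+\nu_0^2$. Since $Q_{T+1}=0$, unrolling (1) gives
$$\tilde\theta=\Omega z+\sum_t\omega_tb_t(X_t)+\sum_{t\ge0}\nu_tZ_t.\tag{8}$$

Direct computation shows that $Q_{t-1}-Q_t=\omega_t(L+\kappa_t)$. Summing over all stages gives $\Omega=1/(L+\bar\kappa)$ for some $\bar\kappa\in[4\kappa,M]$. Summing over stages $s\ge t$ gives $Q_{t-1}\ge(L+4\kappa)\sum_{s\ge t}\omega_s$. Therefore
$$2v\ge(L+4\kappa)\Big(\Omega^2+\sum_t\omega_t^2\Big)\ge\Big(1+\frac1{T+1}\Big)(L+4\kappa)\Omega^2.\tag{9}$$

**Variance bounds.** We claim that
$$\tfrac12(1+\rho)(L+2\kappa)\Omega^2\le v^+\le\frac2{L+\kappa}.\tag{10}$$
For the upper bound, $v\le\Omega\le1/(L+\kappa)$. By Lemma 8,
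$$\Gamma\le\frac L2\Big(\sum_t\eta_tP_t\Big)^2\le\frac12\min\{M,1/L\}\le\frac1{L+\kappa}.$$
For LaplaceDPS, the lower bound follows from (9). For the calibrated version with $L\le12M$, it follows from (9) and $(L+4\kappa)/(L+2\kappa)\ge1+1/(25M^2)$.

It remains to treat the calibrated version with $L>12M$. We have $Q_{t-1}^2\ge P_{t-1}^2(1-2M\sum_{s<t}\eta_s)$. By Lemma 8,
$$v\ge\frac cL-2M\sum_s\eta_s\sum_{t>s}\eta_tP_{t-1}P_t\ge\frac cL-\frac{2M}{L^2}.$$
Hence $v^+\ge(1-P_{T+1})/L-2M/L^2\ge3/(4L)$. Since $(L+2\kappa)\Omega^2\le1/L$, this proves (10).

**Part (b).** We have $\Omega z-\hat\theta=-(\bar\kappa-\kappa)\Omega\hat\theta$ and $|\sum_t\omega_tb_t|\le G\Omega$. Also $\sqrt{L+\kappa}\,\Omega\le\sqrt M$. The noise in (8) has variance $v^+\le2/(L+\kappa)$ and is independent across coordinates. The triangle inequality gives (b).

**Part (a).** Let $u_t=(\eta_tA_t)^{1/2}b_t(X_t)$, $\tilde Z_t=Z_t+u_t$, and $\tilde Z_0=Z_0$. Then $\tilde\theta=\Omega z+\sum_{t\ge0}\nu_t\tilde Z_t$. Each $u_t$ is a function of $(\tilde Z_s)_{s>t}$. So the density of $\tilde Z$ relative to the standard Gaussian law is $\exp\sum_t(u_t^\top\tilde Z_t-\|u_t\|^2/2)$, and $\sum_t\|u_t\|^2\le MG^2$.

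Let $\mathbb E^\theta$ denote expectation under the standard Gaussian law of $\tilde Z$, conditioned on $\tilde\theta=\theta$. By Jensen's inequality,
$$\log q(\theta\mid h)\ge\sum_{i=1}^d\log\mathcal N(\theta_i;\Omega_iz_i,v_i^+)+\mathbb E^\theta\sum_tu_t^\top\tilde Z_t-\frac{MG^2}2.\tag{11}$$

Fix a coordinate. Let $\delta=\theta-\Omega z$, $U_t=\sum_{s=0}^t\nu_s\tilde Z_s$, and $v_t=\sum_{s=0}^t\nu_s^2$. Under $\mathbb E^\theta$, the conditional mean of $\tilde Z_t$ given all coordinates of $(\tilde Z_s)_{s>t}$ is $\nu_tU_t/v_t$. Moreover, $U_t$ has mean $v_t\delta/v^+$ and variance at most $v_t$. Since $\sqrt{\eta_tA_t}\,\nu_t=\omega_t$, this coordinate contributes at least
$$-G\sum_t\omega_t\frac{\mathbb E^\theta|U_t|}{v_t}\ge-\frac{G\Omega|\delta|}{v^+}-G\sum_t\frac{\omega_t}{\sqrt{v_t}}\tag{12}$$
to the middle term of (11).

To bound the last sum, let $\Omega_{\le t}=\sum_{s\le t}\omega_s$. Since $Q_t$ is nonincreasing, $v_t\ge\sum_{s=1}^tQ_{s-1}\omega_s\ge\Omega_{\le t}\,v/\Omega$. Also $\sum_t\omega_t/\sqrt{\Omega_{\le t}}\le2\sqrt\Omega$. With (9),
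$$G\sum_t\frac{\omega_t}{\sqrt{v_t}}\le\frac{2G\Omega}{\sqrt v}\le2G\sqrt{2M}\le MG^2+2.$$

We combine the first term on the right of (12) with the Gaussian exponent. By (10),
$$\begin{aligned}\frac{\delta^2+2G\Omega|\delta|}{2v^+}&\le\frac{(|(L+\bar\kappa)\theta-z|+G)^2}{(1+\rho)(L+2\kappa)}\le\frac{((L+\kappa)|\theta-\hat\theta|+M|\theta|+G)^2}{(1+\rho)((L+\kappa)+\kappa)}\\&\le\frac{(L+\kappa)(\theta-\hat\theta)^2}{1+\rho}+8M^3\theta^2+8MG^2.\end{aligned}$$
The last step uses $(a+b)^2/(x+y)\le a^2/x+b^2/y$ and $1/\kappa=4M$. Finally, (10) gives $\prod_i(v_i^+)^{-1/2}\ge2^{-d/2}\sqrt{\det V}$. Summing over coordinates in (11) proves (a). ∎

### A.5 Proof of Theorem 6

Below, $C$ depends only on $G$ and $M$ and may change between lines.

**Change of prior.** Let $\mathbb E_0$ denote expectation when $\theta_*\sim\mathcal N(0,I/\kappa)$, with the same algorithm and the same rule for action sets. The regret $\mathrm{reg}_k$ of round $k$ is nonnegative. Therefore
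$$R(n)\le H\sum_k\mathbb E_0[\mathrm{reg}_k\mathbf 1\{\|\theta_*\|\le B\}],\qquad H=p_{\max}(2\pi/\kappa)^{d/2}e^{\kappa B^2/2}.$$
Let $\mathcal F_k$ contain the past and $\mathcal A_k$. Under $\mathbb E_0$ and given $\mathcal F_k$, the parameter $\theta_*$ has density $p_k=\mathcal N(\hat\theta_k,V_k^{-1})$. The sample $\tilde\theta_k$ has the density $q_k$ bounded in Lemma 5.

**One round.** Let $a_k(\theta)$ be the greedy action for $\theta$, with the algorithm's tie-breaking, and let $w_k(\theta)=\|a_k(\theta)\|_{V_k^{-1}}$. Since $a_k(\tilde\theta_k)$ is optimal for $\tilde\theta_k$,
$$\mathrm{reg}_k\le(a_k(\theta_*)-a_k(\tilde\theta_k))^\top(\theta_*-\tilde\theta_k)\le\big(w_k(\theta_*)+w_k(\tilde\theta_k)\big)\|\theta_*-\tilde\theta_k\|_{V_k}.$$
Let $r=\sqrt d+\sqrt{2\log n}$ and $E_k=\{\theta:\|\theta\|\le B,\ \|\theta-\hat\theta_k\|_{V_k}\le r\}$. Let $\xi_k$ be the vector in Lemma 5(b). By (F2), each of $\|\theta_*-\hat\theta_k\|_{V_k}$ and $\|\xi_k\|$ exceeds $r$ with probability at most $1/n$. These events contribute at most $4B$ over all rounds.

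Outside them, and on $\{\|\theta_*\|\le B\}$, we have $\theta_*\in E_k$ and $\|\hat\theta_k\|\le B+2\sqrt M\,r$. Lemma 5(b) then gives $\|\theta_*-\tilde\theta_k\|_{V_k}\le C(r+B)$.

**Width of the optimal action.** By the Cauchy–Schwarz inequality,
$$\int_{E_k}w_kp_k\le\Big(\int_{E_k}\frac{p_k^2}{q_k}\Big)^{1/2}\Big(\int w_k^2q_k\Big)^{1/2}.$$
Lemma 5(a) and the substitution $x=V_k^{1/2}(\theta-\hat\theta_k)$ give
$$\int_{E_k}\frac{p_k^2}{q_k}\le e^{C(d+B^2)}\int_{\|x\|\le r}\frac{e^{-\rho\|x\|^2/(1+\rho)}}{(2\pi)^{d/2}}\,dx\le e^{C(d+B^2)}\min\Big\{\frac1\rho,\frac{er^2}d\Big\}^{d/2}=:K^2.$$
The first term of the minimum bounds the full Gaussian integral. The second bounds the volume of the ball divided by $(2\pi)^{d/2}$.

**Summation.** We have $w_k^2\le4M$ and $\det V_{k+1}=(1+w_k(\tilde\theta_k)^2)\det V_k$. Since $u\le(1+4M)\log(1+u)$ on $[0,4M]$,
$$\sum_kw_k(\tilde\theta_k)^2\le(1+4M)\,d\log(1+4Mn/d).$$
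The Cauchy–Schwarz inequality over rounds now yields
$$R(n)\le H\Big(4B+C(r+B)(1+K)\sqrt{nd\log(1+4Mn)}\Big).$$
Both claims follow from $r^2/d\le6J$ and the two values of $\rho$. ∎

### A.6 Proof of Theorem 7

Below, $c_1,c_2,\dots$ are positive universal constants. The model has $m_t(x)=\alpha_tx$ for $t\le T$. So $b_t=0$ and $\kappa_t=\bar\alpha_{t-1}\le1$ for all $t$.

**Parameters.** Let $\Psi(x)=(2ex/d)^{d/2}e^{-x}$, and let $x$ be the smallest real number $x\ge d$ with $\Psi(x)\le1/(41n)$. Since $e^{-x}\le\Psi(x)\le2^{d/2}e^{-x/2}$,
$$dJ\le x\le d+2\log(41n).$$
Set $L=\lceil x^2\rceil$ and $s=\sqrt{x/(L+1)}$, so that $s^2\le1/x$. For large $C_0$, we have $n\ge2dL$ and $T\ge81Lx$.

**Action sets.** In the first $dL$ rounds, each basis vector is offered $L$ times as the only action. Then $\Lambda=LI$. Under the prior $\mathcal N(0,I)$,
$$\theta_*=\mu+\frac\xi{\sqrt{L+1}},\qquad\mu=\frac z{L+1}\sim\mathcal N\Big(0,\frac L{L+1}I\Big),$$
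where $\xi\sim\mathcal N(0,I)$ is independent of the data. The event $1\le\|\mu\|\le2\sqrt d$ has probability at least $1/2$, because $\mathbb P(\chi^2_d>4d)\le1/4$ and $\mathbb P(\chi^2_3<10/9)<1/4$. On this event, all remaining rounds use
$$\mathcal A=\{0\}\cup\Big\{\tfrac12\big(u-s\mu/\|\mu\|^2\big):u\perp\mu,\ \|u\|=1\Big\}.$$
Otherwise they use $\{0\}$. We condition on the warm-up data and assume that the event holds.

**DiffTS does not explore.** The zero action leaves $\Lambda$ and $z$ unchanged. Until another action is taken, (8) shows that the samples are i.i.d. copies of $\zeta\mu+\sqrt v\,Z$, independent of $\xi$. Here $\zeta=(L+1)\Omega\ge1$. Since $Q_t\le P_t$, Lemma 8 gives
$$v\le\frac{c(L)}L\le\frac{1+1/x}{2L}.$$
The sampled reward of any nonzero action is at most $\frac12(\sqrt{v(1+s^2)}\,\|Z\|-s)$. So such an action is taken only if
$$\|Z\|^2\ge\frac{s^2}{v(1+s^2)}\ge\frac{2x}{(1+1/x)^3}\ge2x-6.$$
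The Chernoff bound with parameter $\frac12-\frac d{4x}$ shows that this has probability at most $e^3\Psi(x)\le1/(2n)$. Hence, with probability at least $1/2$ and independently of $\xi$, DiffTS takes the zero action in every remaining round.

**Exploring would have paid.** Split $\xi$ into a scalar component $\xi_\parallel$ along $\mu$ and an orthogonal part $\xi_\perp$. Consider the event
$$\mathcal E=\{-1\le\xi_\parallel\le0,\ \ x+1\le\|\xi_\perp\|^2\le x+2\}.$$
On $\mathcal E$, the action with $u=\xi_\perp/\|\xi_\perp\|$ has mean reward at least
$$\frac{\sqrt{x+1}-\sqrt x}{2\sqrt{L+1}}\ge c_1x^{-3/2}.$$
The $\chi^2_{d-1}$ density and Stirling's formula give
$$\mathbb P(\mathcal E)\ge c_2\,x^{-3/2}(ex/d)^{d/2}e^{-x/2}.$$

**Regret.** At least $n/2$ rounds follow the warm-up. Multiplying the bounds above,
$$R(n)\ge c_3\,n\,x^{-3}(ex/d)^{d/2}e^{-x/2}=c_3\,n\,x^{-3}\sqrt{\Psi(x)}\,\Big(\frac{ex}{2d}\Big)^{d/4}.$$
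If $x=d$, this equals $c_3n/d^3$. Otherwise $\Psi(x)=1/(41n)$, and it is at least $c_4x^{-3}(eJ/2)^{d/4}\sqrt n$. This proves the claim for the Gaussian prior.

We counted regret only on outcomes with $\|\theta_*\|\le2\sqrt d+\sqrt{(x+3)/(L+1)}\le3\sqrt d$. On that ball, the conditioned prior has a larger density than $\mathcal N(0,I)$. So the same bound holds for it. ∎

### A.7 Supporting Lemmas

**Lemma 8.** *Let $L>0$, and evaluate $P_t$, $W_t$, $c$, and $\Gamma$ at $L$.*

*(a) $W_t=L\eta_tP_t$, $\;\sum_{t>s}\eta_tP_t\le P_s/L$ for $s\ge0$, and $P_{T+1}\le1/(1+L)$.*

*(b) $\sum_t\eta_tP_{t-1}P_t=c/L$ and $c/L+\Gamma=(1-P_{T+1})/L$.*

*(c) $c\le(1+\max_tW_t)/2\le1$, and $c\ge1/2$ when $L\ge1$.*

*(d) For a standard schedule, $\max_tW_t\le\max\{81L/T,\,2/(2+L)\}$. If also $L\ge2$, then $1-c$ is within universal factors of $T/(T+L)$.*

*Proof.* The identity $P_{t-1}=(1+\eta_tL)P_t$, telescoping, and $\eta_{T+1}\ge1$ give (a).

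Summing $2P_{t-1}W_t=P_{t-1}^2-P_t^2+W_t^2$ gives $c=\sum_tP_{t-1}W_t$. Also $L\Gamma=\sum_{s<t}W_sW_t=\sum_t(1-P_{t-1})W_t$. These prove (b).

Part (c) follows from $\sum_tW_t\le1$ and from $W_{T+1}\ge P_{T+1}$ when $L\ge1$.

For (d), a standard schedule has $1/(2T)\le\beta\le(\log25)/T$ and $\beta\le\eta_t\le25\beta$ for $t\le T$. So $W_t\le81L/T$ for $t\le T$, and $W_{T+1}\le P_T\le1/(1+L/2)$. Let $u=\beta L$, which is of order $L/T$. From $c\ge W_1$ and $1-c=P_{T+1}+\sum_t(1-P_{t-1})W_t\ge W_1P_1$, we get
$$\frac u{(1+u)^2}\le1-c\le\frac1{1+u}.$$
This proves the claim when $L\ge T/162$. When $2\le L<T/162$, we have $\max_tW_t\le1/2$, and (c) gives $1-c\ge1/4$. ∎

We use three published results.

**(F1)** [10, Theorem 1.1]. For $\Sigma_1,\Sigma_2\succ0$, let $a=\min\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\}$. Then
$$a/100\le\mathrm{TV}(\mathcal N(\mu,\Sigma_1),\mathcal N(\mu,\Sigma_2))\le3a/2.$$

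**(F2)** (Gaussian logarithmic Sobolev inequality [11] and its standard concentration corollary.) Let $\gamma$ be a Gaussian density with covariance at most $\nu I$. Every positive $C^1$ density $f$ satisfies $\mathrm{KL}(f\,\|\,\gamma)\le\frac\nu2\mathbb E_f\|\nabla\log(f/\gamma)\|^2$. Every $1$-Lipschitz function $\psi$ satisfies $\mathbb E_\gamma e^{s(\psi-\mathbb E_\gamma\psi)}\le e^{s^2\nu/2}$ for all real $s$.

**(F3)** [1, Theorem 1]. For predictable $\phi_j$ and conditionally $\sigma^2$-sub-Gaussian $\varepsilon_j$, with probability at least $1-\delta$, for all $N$,
$$\Big\|\sum_{j\le N}\phi_j\varepsilon_j\Big\|^2_{(I+\Lambda)^{-1}}\le\sigma^2\big(\log\det(I+\Lambda)+2\log(1/\delta)\big).$$
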